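\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\renewcommand{\SS}{\mathscr S}
\newcommand{\sfd}{\mathsf d}
\newcommand{\W}{\mathsf W}
\newcommand{\HK}{\mathsf H\!\!\mathsf K}
\newcommand{\pp}{\mathfrak p}
\newcommand{\qq}{\mathfrak q}
\newcommand{\prob}{\mathcal P}
\newcommand{\Err}{\mathcal E}
\newcommand{\Risk}{\mathcal R}
\newcommand{\VV}{\mathcal V}
\newcommand{\XX}{\mathcal X}
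\newcommand{\YY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\,\mathrm d}

\title[Approximation of Distance Functions on Spaces of Measures]{Approximation of Distance Functions on Spaces of Measures: The Limits of Linear Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The error bounds of Fornasier and Sodini \cite{ForSod26} for regularized least squares contain the distance of the unknown function from a linear space chosen in advance. We study how small this term can be for their motivating example, the distance from a reference measure, when that measure is unknown and distributed like the data. On the Wasserstein space over a cube of dimension $d\ge2$, under a Dirichlet--Ferguson measure with uniform base, the best $n$-dimensional space has mean squared error $\exp(-\Theta(\sqrt{\log n\log\log n}))$. Their estimator, optimally tuned under its stability condition, has the same rate in the number of samples. For the squared distance between clouds of $m\ge2$ equally weighted points, with joint density bounded above and below, the exact order is $n^{-3/((m-1)d-1)}$. For the worst data distribution the error lies between two negative powers of $\log n$; this also holds for the Hellinger--Kantorovich distance on measures of mass at most one, already for $d=1$. In both spaces a nonlinear estimator converges at an algebraic rate for every data distribution.
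\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper studies how fast linear methods can learn a transport distance. Fornasier, Heid and Sodini \cite{ForHeiSod25} proposed to recover a function on the Wasserstein space from its values at $N$ random measures of law $\pp$. One of their methods is least squares in an $n$-dimensional space $\VV_n$ of cylinder functions, penalized by the pre-Cheeger energy. Fornasier and Sodini \cite{ForSod26} extended it to a class of metric measure spaces containing the Hilbert, Hellinger and Hellinger--Kantorovich spaces. The motivating target in both works is the function $f_\nu:=\W_2(\cdot,\nu)$.

The leading term in their error bounds is $e(f,n)$, the squared $L^2(\pp)$ distance of $f$ from $\VV_n$. No rate is given for it. The difficulty of choosing $\VV_n$ is pointed out in \cite[Remark 3.9]{ForSod26}, where neural networks are suggested as a heuristic alternative. Since $\VV_n$ is fixed before the target is known, it has to serve the whole family $(f_\nu)_\nu$. We therefore ask how small the average of $e(f_\nu,n)$ over $\nu\sim\pp$ can be made by the best choice of $\VV_n$, and we call this number $\Err_n$.

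If the distance is that of a bounded subset of a Hilbert space, then $\Err_n=O(1/n)$ for every $\pp$. This covers the Hellinger distance and the Wasserstein distance on an interval. We show that no algebraic rate survives for the Wasserstein distance on a cube of dimension $d\ge2$, although that space is infinitesimally Hilbertian. Our main result, Theorem \ref{teo:df}, concerns the Dirichlet--Ferguson measure with uniform base, which over closed manifolds is a basic example of a measure with closable pre-Cheeger energy \cite{Dsc22}. It states that, for large $n$,
\[
\exp\big(-C\sqrt{\log n\,\log\log n}\,\big)\le\Err_n\le\exp\big(-c\sqrt{\log n\,\log\log n}\,\big).
\]
The same bounds hold, with $N$ in place of $n$, for the best mean squared error of the truncated estimator of \cite{ForSod26} under its stability condition. No choice of the space or of the penalty parameter improves this order.

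Two further results complete the picture. For clouds of $m\ge2$ equally weighted points in dimension $d\ge2$, with joint density bounded above and below, the error for $\W_2^2$ has exact order $n^{-3/((m-1)d-1)}$ (Theorem \ref{teo:cloud}). For a suitable $\pp$ the error is at least $(\log n)^{-8}$ for $\W_2$ with $d\ge2$, and at least $(\log n)^{-18}$ for the Hellinger--Kantorovich distance with $d\ge1$ (Theorem \ref{teo:log}). In contrast, a nonlinear estimator has error $O((\log N/N)^{2/(d+2)})$ for every $\pp$ on these spaces (Proposition \ref{prop:net}). In the worst case, linear methods thus need a number of samples exponential in a power of the inverse accuracy, while polynomially many suffice.

All the lower bounds come from configurations in which mass can travel around a long cycle in either direction. The cost is then the minimum of two quadratic polynomials, and its singular set involves all the atoms at once. For the matching upper bound we show that, under the Dirichlet--Ferguson measure, the support of the optimal plan is factorially unlikely to contain a long path.

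The closest earlier work that we know of is the following. Andoni, Naor and Neiman \cite{AndNaoNei18} used chains of closely spaced atoms to embed the square root of any finite metric almost isometrically in $(\prob_2(\R^3),\W_2)$. Their construction uses more atoms than embedded points, whereas we obtain ranks exponential in the number of atoms, and do so in the plane. Rana et al.\ \cite{RanTas25} recover squared Wasserstein distance matrices by low-rank methods, and leave open when their spectrum decays fast. Our errors are the tails of the squared singular values of the corresponding kernels. Logarithmic lower bounds are known for whole smoothness classes on infinite-dimensional domains \cite{KovLanMha24}; they also apply to nonlinear methods, so they cannot extend to distance functions. Separations between linear and nonlinear approximation of our kind go back to Barron \cite{Bar93}.

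We do not identify the constant in the exponent for the Dirichlet--Ferguson measure. Nor do we find the optimal power of $\log n$ in the worst case, where our upper bound is $(\log\log n/\log n)^{2/d}$.

\section{Linear approximation of distance functions}

Let $Q:=[-2,2]^d$. Except in Example \ref{ex:hilbert}, $(\SS,\sfd)$ is one of two compact metric spaces: the probability measures $\prob(Q)$ with the quadratic Wasserstein distance $\W_2$, or the non-negative measures on $Q$ of mass at most one with the Hellinger--Kantorovich distance $\HK$. For the latter we use the formula \cite[Theorem 7.20]{LieMieSav18}
\begin{equation}\label{eq:let}
\HK(\mu,\nu)^2=\min_{\gamma\ge0}\Big\{\mathrm{KL}(\gamma_1|\mu)+\mathrm{KL}(\gamma_2|\nu)-\int\log\cos^2\big(|x-y|\wedge\tfrac\pi2\big)\de\gamma\Big\},
\end{equation}
where $\gamma_1,\gamma_2$ are the marginals of $\gamma$, required to be absolutely continuous, and $\mathrm{KL}(\varrho\mu|\mu):=\int(\varrho\log\varrho-\varrho+1)\de\mu$.

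We denote by $\Delta$ the diameter of $\SS$, fix a Borel probability $\pp$ on $\SS$, and set $f_\nu:=\sfd(\cdot,\nu)$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $d$ and on the parameter $\theta$ of Section \ref{sec:df}.

A kernel has \emph{rank at most $n$} if it has the form $G(\mu,\nu)=\sum_{i=1}^ng_i(\mu)g_i'(\nu)$. Rank is subadditive under sums and submultiplicative under pointwise products.

\begin{definition}\label{def:err}
For $K\in L^2(\pp\otimes\pp)$, let $\Err_n(K)$ be the infimum of $\|K-G\|_2^2$ over kernels $G$ of rank at most $n$, and put $\Err_n:=\Err_n(\sfd)$. Let $\Err_n^\star$ be the infimum of $\|\sfd-G^\star\|_2^2$ over all truncated kernels
\[
G^\star(\mu,\nu):=-M(\nu)\vee G(\mu,\nu)\wedge M(\nu),
\]
where $G$ has rank at most $n$, $\|G\|_2\le2\Delta$, and $M:\SS\to[\Delta/2,\infty]$ is measurable.
\end{definition}

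By the Schmidt decomposition, $\Err_n(K)$ is the sum of the squared singular values of $K$ beyond the $n$-th, and
\[
\Err_n=\min_{\dim\VV_n\le n}\int_\SS\operatorname{dist}_{L^2(\pp)}(f_\nu,\VV_n)^2\de\pp(\nu).
\]
The optimal $G$ has norm at most $\Delta$, so $\Err_n^\star\le\Err_n$. If $\mu$ and $\nu$ are functions of two independent random parameters, we may compute $\Err_n(K)$ using kernels in these parameters, because conditioning on $(\mu,\nu)$ does not increase the rank. Finally, if $G$ has rank at most $n$, then
\begin{equation}\label{eq:trace}
|\E[\Psi G]|\le\sqrt n\,\|\Psi\|_{\rm op}\|G\|_2,
\end{equation}
where $\|\Psi\|_{\rm op}$ is the norm of the integral operator with kernel $\Psi$.

Truncation does not preserve the rank. We deal with it by proving lower bounds in $L^1$.

\begin{lemma}\label{le:trunc}
For $G$ and $G^\star$ as in Definition \ref{def:err},
\[
\int_{\{\sfd\le\Delta/4\}}|\sfd-G|\de(\pp\otimes\pp)\le9\,\|\sfd-G^\star\|_2.
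\]
\end{lemma}

\begin{proof}
Where $\sfd\le\Delta/4$, either $G=G^\star$ or $|\sfd-G^\star|\ge\Delta/4$. In both cases $|\sfd-G|\le(1+4|G|/\Delta)|\sfd-G^\star|$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Regularized least squares}

Let $\mu_1,\dots,\mu_N$ be independent with law $\pp$, and let $\pp_N$ be their empirical measure. A linear estimator has the form $\sum_jf(\mu_j)g_j$, where the functions $g_j$ may depend on the sample points. Its mean squared error on $f_\nu$, averaged over $\nu\sim\pp$, is at least $\Err_N$.

The estimator of \cite{ForSod26} is $f^\star:=-M\vee S_N^{\lambda,n}f\wedge M$, where $M\ge\sup|f|$ and $S_N^{\lambda,n}f$ minimizes
\[
\|f-g\|^2_{L^2(\pp_N)}+\lambda\,\mathsf{pCE}_{2,\pp_N}(g),\qquad g\in\VV_n.
\]
Here $\lambda\ge0$, and $\VV_n$ is an $n$-dimensional subspace of $L^2(\pp)$ made of cylinder functions, that is, smooth functions of finitely many integrals of smooth functions. About the pre-Cheeger energy $\mathsf{pCE}_{2,\pp_N}$ we only need that it is a non-negative quadratic form on $\VV_n$. The sampling condition of \cite[Theorem 3.7]{ForSod26} implies, by Proposition 3.6 there, the \emph{stability condition}
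\begin{equation}\label{eq:stab}
\PP\big(\|g\|^2_{L^2(\pp)}\le2\|g\|^2_{L^2(\pp_N)}\text{ for all }g\in\VV_n\big)\ge\tfrac12.
\end{equation}

\begin{definition}
We denote by $\Risk_N$ the infimum of $\int\E\|f_\nu-f_\nu^\star\|^2_{L^2(\pp)}\de\pp(\nu)$ over all $n$, all $\VV_n$ satisfying \eqref{eq:stab}, all $\lambda\ge0$, and all measurable $M(\nu)\ge\sup f_\nu$.
\end{definition}

\begin{proposition}\label{prop:risk}
For $N$ large and $n:=\lfloor N^{1/5}\rfloor$ we have $\frac12\Err_N^\star\le\Risk_N\le C(\Err_n+1/n)$.
\end{proposition}

\begin{proof}
On the event in \eqref{eq:stab} the space has dimension at most $N$, and the minimizer $Sf$ is unique. Testing its normal equation with $Sf$ gives $\|Sf\|_{L^2(\pp_N)}\le\|f\|_{L^2(\pp_N)}$. Hence $G(\cdot,\nu):=Sf_\nu$ has rank at most $N$ and norm at most $\sqrt2\Delta$. Since $\sup f_\nu\ge\Delta/2$, the first inequality follows.

For the second, let $g_1,\dots,g_n$ be an orthonormal system attaining $\Err_n$ (with fewer elements if $\dim L^2(\pp)<n$). The coefficient vector of each $f_\nu$ has norm at most $\Delta$. We make three modifications, each changing the approximation by $O(n^{-1/2})$ in $L^2$ error. First we set the $g_i$ to zero on $\{\sum g_i^2>n^2\}$, which has measure at most $1/n$. Next we approximate them by cylinder functions bounded by $2n$, using the Stone--Weierstrass theorem. Finally we discard the eigendirections of the new Gram matrix with eigenvalue below $1/n$.

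The squares of an orthonormal basis of the resulting space sum to at most $4n^4$ at every point. For $\lambda=0$, the sampling condition of \cite[Theorem 3.7]{ForSod26} asks that this sum be at most $cN/\log N$, so it holds. That theorem, which for $\lambda=0$ is due to \cite{CohDavLev13}, then gives $\E\|f-f^\star\|^2\le C(e(f,n)+M^2/N)$. Take $M=\Delta$.
\end{proof}

\subsection{General upper bounds}

\begin{example}[Hilbertian distances]\label{ex:hilbert}
Let $(\SS,\sfd)$ be isometric to a separable subset of diameter $\Delta<\infty$ of a Hilbert space. By \cite{Sch37}, $\sfd(x,y)=|\Phi(x)-\Phi(y)|^2$ for a Hilbert-valued map $\Phi$, and after a translation $|\Phi|^2\le\Delta$. Up to sign and a kernel of rank two, $\sfd$ is then a positive kernel of trace at most $2\Delta$. Hence $\Err_{n+2}\le4\Delta^2/(n+1)$ for every $\pp$.
\end{example}

The next statement is a standard covering argument, included for comparison. The estimator in it is not computationally efficient.

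\begin{proposition}\label{prop:net}
For every $\pp$ and large $n$ we have $\Err_n\le C(\log\log n/\log n)^{2/d}$. For large $N$ there is an estimator $\hat\nu$, based on $(\mu_j,f_\nu(\mu_j))_{j\le N}$, such that
\[
\sup_{\nu\in\SS}\E\|f_\nu-f_{\hat\nu}\|^2_{L^2(\pp)}\le C(\log N/N)^{2/(d+2)}.
\]
\end{proposition}

\begin{proof}
Move the mass to a grid of mesh $c\eps$ and round the weights with precision $c\eps^{d+2}$. Since $\sfd^2$ is bounded by a multiple of the total variation distance, this gives an $\eps$-net $\mathcal N$ with $\log\#\mathcal N\le C\eps^{-d}\log(1/\eps)$. The span of $\{f_{\nu'}:\nu'\in\mathcal N\}$ yields the first claim.

Let $\hat\nu\in\mathcal N$ minimize the empirical squared error, which is then at most $\eps^2$. For $t\ge2\eps^2$ the multiplicative Chernoff bound gives
\[
\PP\big(\|f_\nu-f_{\hat\nu}\|_{L^2(\pp)}^2\ge t\big)\le\#\mathcal N\,e^{-Nt/(8\Delta^2)}.
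\]
Integrate in $t$ and take $\eps^{d+2}=\log N/N$.
\end{proof}

\section{Optimal transport along a cycle}

Let $m\ge2$, with indices taken modulo $m$. We call the pairs $(j,j)$ and $(j,j-1)$ \emph{adjacent}. They form a cycle of length $2m$ in the complete bipartite graph.

\begin{lemma}\label{le:cycle}
Let $\bar c>0$, and let $(c_{ij})$ be a cost matrix with $|c_{ij}-\bar c|\le\bar c/(2m)$ for adjacent pairs and $c_{ij}\ge2\bar c$ for the others. Consider a plan with masses $\alpha_j\ge0$ on $(j,j)$ and $\beta_j\ge0$ on $(j,j-1)$, and let $P$ be its cost. Put
\[
\Sigma:=\sum_j(c_{jj}-c_{j,j-1}),\qquad P_1:=P-\Sigma\min_j\alpha_j,\qquad P_2:=P+\Sigma\min_j\beta_j.
\]
Then $P_1,P_2$ are costs of plans on adjacent pairs with the same marginals, and the optimal cost between these marginals is $P_1\wedge P_2$. There are optimal potentials with $\psi_0=0$, $|\psi_j|\le\bar c$ and $|\phi_i|\le2\bar c$.
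\end{lemma}

\begin{proof}
The plans are $(\alpha_j+t,\beta_j-t)$ with $t=-\min\alpha_j$ and $t=\min\beta_j$. Suppose $\Sigma\ge0$, the other case being symmetric. The first plan vanishes on some pair $(l,l)$, and the other adjacent pairs form a spanning path. Solve $\phi_i+\psi_j=c_{ij}$ along this path, with $\psi_0=0$.

Every $\phi_i+\psi_j$ is an alternating sum of an odd number of adjacent costs, and every $\psi_j$ of an even number. Both numbers are less than $2m$. Hence $|\phi_i+\psi_j-\bar c|\le\bar c$ and $|\psi_j|\le\bar c$, and in particular $\phi_i+\psi_j\le c_{ij}$ for non-adjacent pairs. Moreover $\phi_l+\psi_l=c_{ll}-\Sigma\le c_{ll}$. By duality, the first plan and the potentials are optimal.
\end{proof}

We realize this situation by two interlaced regular polygons. From now on, in the Wasserstein case, $d\ge2$ and
\[
x_j^0:=e^{2\pi\mathrm ij/m},\qquad y_j^0:=e^{\pi\mathrm i(2j+1)/m},\qquad\bar c:=4\sin^2\frac\pi{2m}\ge\frac4{m^2},
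\]
where $\mathbb C$ is identified with a coordinate plane. We have $|x_i^0-y_j^0|^2=\bar c$ for adjacent pairs. For the other pairs $|x_i^0-y_j^0|^2\ge4\bar c$, because $\sin3t\ge2\sin t$ on $[0,\pi/6]$.

\begin{lemma}\label{le:poly}
Let $r:=1/(20m^3)$. There are sets $\XX,\YY\subset Q^m$ of volume at least $m^{-Cm}$, and linear maps $X\mapsto u$, $Y\mapsto v$ into a Euclidean space $H$ of dimension $(m-1)d$, with the following properties.
\begin{enumerate}
\item[(i)] If $X,Y$ are uniform on $\XX,\YY$, then $u,v$ are uniform on the balls of radius $r$ about two orthonormal vectors $u_0,v_0$.
\item[(ii)] Let $a,b$ be probability vectors whose first $m-1$ entries are within $1/(12m^2)$ of $1/m$. Then, on $\XX\times\YY$,
\begin{equation}\label{eq:kink}
\W_2^2\Big(\sum_ja_j\delta_{x_j},\sum_jb_j\delta_{y_j}\Big)=P_1\wedge P_2=\frac{P_1+P_2}2-\kappa|\langle u,v\rangle|.
\end{equation}
Here $\kappa\ge2/m$ does not depend on $(X,Y)$, and $P_1,P_2$ are kernels in $(X,Y)$ of rank at most $md+2$ with values in $[\bar c/2,3\bar c/2]$.
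\end{enumerate}
\end{lemma}

\begin{proof}
Let $H:=\{X\in(\R^d)^m:\sum x_j=0\}$ and $\partial Y:=(y_j-y_{j-1})_j$. The singular values of $\partial$ on $H$ lie in $[2\sin(\pi/m),2]$, and $|\partial Y^0|=2\sqrt m\sin(\pi/m)$. Write $\bar x,\bar y$ for the barycenters and set
\[
u:=m^{-1/2}(x_j-\bar x)_j,\qquad v:=\partial Y/|\partial Y^0|.
\]
The values $u_0,v_0$ at $X^0,Y^0$ are orthonormal. Define $\XX:=\{|\bar x|\le r,\ |u-u_0|\le r\}$ and $\YY:=\{|\bar y|\le r,\ |v-v_0|\le r\}$. Then (i) holds. Both sets contain a ball of radius $r/m$, which gives the volume bound.

On these sets each point is within $(\sqrt m+1)r\le1/(10m^2)$ of its initial position. Hence $c_{ij}:=|x_i-y_j|^2$ satisfies the assumptions of Lemma \ref{le:cycle}. Put $\beta_1:=1/(2m)$, $\beta_{j+1}:=\beta_j+b_j-a_j$ and $\alpha_j:=a_j-\beta_j$. This plan has marginals $a,b$, and all its masses are at least $1/(4m)$. Finally
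\[
\Sigma=-2\langle X,\partial Y\rangle=-4m\sin(\pi/m)\langle u,v\rangle,
\]
and the cost of a fixed plan is the sum of a function of $X$, a function of $Y$ and a bilinear form.
\end{proof}

\subsection{Point clouds}

On the line, sorting shows that $\W_2^2$ has rank at most $m+2$ on clouds of $m$ equally weighted points. In higher dimension the rank is infinite, and the rate can be computed exactly.

\begin{theorem}\label{teo:cloud}
Let $d,m\ge2$ and $D:=(m-1)d-1$. Let $\pp$ be the law of $\frac1m\sum_j\delta_{x_j}$, where $X=(x_j)_j$ has a density on $Q^m$ bounded above and away from zero. Then
\[
c\,n^{-3/D}\le\Err_n(\W_2^2)\le C\,n^{-3/D}\qquad\text{for all }n\ge1,
\]
with constants depending on $d$, $m$ and the bounds on the density.
\end{theorem}

\begin{proof}
We begin with the upper bound. Up to a kernel of rank $d+2$ and a constant factor, $\W_2^2$ equals $\max_w\langle u,w\rangle$, where $w$ ranges over the projections on $H$ of the $m!$ rearrangements of $Y$. Divide the unit sphere $\mathbb S^D$ of $H$ into at most $Ck^D$ cells of diameter at most $1/k$. On the cone over a cell, approximate the maximum by $\langle u,w\rangle$, where $w$ is a maximizer at a fixed point of the cell. The resulting kernel has rank at most $Ck^D$.

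If $w'\ne w$ is a maximizer at another point $\omega$ of the cell, then $0\le\langle\omega,w'-w\rangle\le|w'-w|/k$. So, for fixed $Y$, the error is at most $C/k$, and it vanishes unless $u$ is within $C/k$ of one of at most $(m!)^2$ hyperplanes. The mean squared error is therefore at most $Ck^{-3}$.

For the lower bound, let $A_n$ be the error of best rank-$n$ approximation of $|\langle u,v\rangle|$ on $\mathbb S^D\times\mathbb S^D$, with surface measure. This kernel is the cosine transform. On spherical harmonics of even degree $l\ge2$ its eigenvalue has modulus proportional to
\[
\Gamma\big(\tfrac{l-1}2\big)\big/\Gamma\big(\tfrac{l+D+2}2\big)\asymp l^{-(D+3)/2},
\]
with multiplicity of order $l^{D-1}$; see \cite[Section 3.4]{Gro96}. Summing the squares over $l\ge Cn^{1/D}$ gives $A_n\ge cn^{-3/D}$.

Let $A_n'$ be the same error on the product of the caps of radius $r/2$ about $u_0$ and $v_0$. Partition the sphere into $J$ pieces, each contained in a cap of diameter at most $r/2$. If $\langle u,v\rangle$ has no zero on a product of two such caps, then its modulus has rank at most $D+1$ there. Otherwise an orthogonal map sends a zero to $(u_0,v_0)$, and hence sends the two caps into the caps about $u_0$ and $v_0$. Consequently
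\[
A_{J^2(n+D+1)}\le J^2A_n',
\]
and so $A_n'\ge cn^{-3/D}$. Now restrict $\W_2^2$ to $\XX\times\YY$, and condition on $\bar x$, $\bar y$ and $|u|,|v|\in[1-r/2,1+r/2]$. By \eqref{eq:kink} we get $\Err_n(\W_2^2)\ge cA'_{n+2md+4}$.
\end{proof}

\section{The Dirichlet--Ferguson measure}\label{sec:df}

In this section $\SS=\prob(Q)$, $d\ge2$ and $\theta>0$. The Dirichlet--Ferguson measure $\pp$ with parameter $\theta$ and uniform base is, by \cite{Set94}, the law of
\[
\mu=\sum_{i\ge1}Z_i\prod_{j<i}(1-Z_j)\,\delta_{x_i}.
\]
All variables are independent, the $x_i$ are uniform on $Q$, and the $Z_i$ have density $\theta(1-z)^{\theta-1}$ on $(0,1)$. Let $\mu^k=\sum_{i\le k}a_i\delta_{x_i}$ be obtained by moving all later atoms to $x_k$. Then
\begin{equation}\label{eq:tail}
\W_2^2(\mu,\mu^k)\le\Delta^2\prod_{j\le k}(1-Z_j).
\end{equation}
A triangular change of variables shows that $(a_1,\dots,a_{k-1})$ has density
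\begin{equation}\label{eq:dens}
\theta^{k-1}a_k^{\theta-1}\prod_{i<k}(a_i+\dots+a_k)^{-1}.
\end{equation}
We write $\nu$ and $\nu^k=\sum_{i\le k}b_i\delta_{y_i}$ for an independent copy.

\subsection{The contribution of a long cycle}

We need a lower bound in $L^1$ for the distance in \eqref{eq:kink}, with explicit dependence on $m$.

\begin{lemma}\label{le:fourier}
There is $C_1$ such that the following holds for large $m$. Let $a,b$ be as in Lemma \ref{le:poly}, let $W(X,Y)$ be the square root of \eqref{eq:kink}, and endow $\XX\times\YY$ with the uniform probability. If both the rank and the $L^2$ norm of $G$ are at most $m^{m^2}$, then
\[
\|W-G\|_1\ge m^{-C_1m}.
\]
\end{lemma}

\begin{proof}
We first remove the square root. Put $S:=\langle u,v\rangle$. Since $W=\sqrt{P_1}\wedge\sqrt{P_2}$, we have
\[
W^2=(\sqrt{P_1}+\sqrt{P_2})W-\sqrt{P_1P_2}.
\]
Let $R_i$ be the Taylor polynomial of degree $m^2$ of the square root at $\bar c$, evaluated at $P_i$. Then $|R_i-\sqrt{P_i}|\le C2^{-m^2}$. The kernel
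\[
\tilde G:=\kappa^{-1}\Big(\frac{P_1+P_2}2-(R_1+R_2)G+R_1R_2\Big)
\]
has rank and norm at most $m^{Cm^2}$, and \eqref{eq:kink} gives
\begin{equation}\label{eq:root}
\big\||S|-\tilde G\big\|_1\le Cm\big(\|W-G\|_1+2^{-m^2}\big).
\end{equation}

Let $p:=\dim H\ge m$, and let $|B_r|$ be the volume of a ball of radius $r$ in $H$. By Plancherel's theorem,
\begin{equation}\label{eq:planch}
\|e^{\mathrm itS}\|_{\rm op}\le(2\pi/|t|)^{p/2}|B_r|^{-1}\le(m^C/|t|)^{p/2}.
\end{equation}
This also bounds the characteristic function of $S$. Hence $S$ has a density $\varrho$ with Lipschitz constant at most $m^C$.

Given $v$, we can write $S=\langle u_0,v\rangle+r|v|t$, where $t$ has density at least $\frac12(1-t^2)^{(p-1)/2}$ on $[-1,1]$. We have $3/4\le|v|\le5/4$, and $|\langle u_0,v\rangle|\le r/2$ with probability at least $1/2$. Therefore $\varrho(0)\ge C^{-m}$.

Fix a real Schwartz function $\psi$ with $\int|s|\psi(s)\de s=1$ whose Fourier transform vanishes on $[-1,1]$. It exists because the Fourier transform of $|s|$ is $-2/t^2$ away from the origin. Let $\tau:=m^{Am}$ with a constant $A\ge1$. For large $m$,
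\[
\E\big[|S|\psi(\tau S)\big]=\tau^{-2}\int|s|\psi(s)\varrho(s/\tau)\de s\ge\tau^{-2}\big(C^{-m}-m^C/\tau\big)\ge\tau^{-3}.
\]
On the other hand, $\psi(\tau S)$ is a superposition of the kernels $e^{\mathrm itS}$ with $|t|\ge\tau$. If $A$ is large enough, \eqref{eq:trace} and \eqref{eq:planch} give
\[
\big|\E[\tilde G\psi(\tau S)]\big|\le m^{Cm^2}(m^C/\tau)^{m/2}\le m^{-m^2}.
\]
As $\psi$ is bounded, $\||S|-\tilde G\|_1\ge c\tau^{-3}$ for large $m$. We conclude by \eqref{eq:root}.
\end{proof}

\begin{proposition}\label{prop:dflow}
If $m$ is large and $n\le m^{m^2}$, then $\Err_n^\star\ge m^{-Cm}$.
\end{proposition}

\begin{proof}
Let $\eps:=m^{-C_1m}/(4\Delta)$. Consider the event $\Omega_m$ on which the weights of $\mu^m,\nu^m$ are as in Lemma \ref{le:poly}, their positions satisfy $(X,Y)\in\XX\times\YY$, and $1-Z_m\le\eps^2$ for both measures. By \eqref{eq:dens} and independence,
\[
\PP(\Omega_m)\ge m^{-Cm}\eps^{4\theta}\ge m^{-C'm}.
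\]
On $\Omega_m$, \eqref{eq:tail} gives $|\W_2(\mu,\nu)-W(X,Y)|\le\frac12m^{-C_1m}$. In particular $\W_2(\mu,\nu)\le\Delta/4$ there.

Let $G$ be as in Definition \ref{def:err}. Condition on $\Omega_m$ and on all variables except $X,Y$. Then $(X,Y)$ is uniform on $\XX\times\YY$, and $G$ becomes a kernel of rank at most $n$ in $(X,Y)$. By Markov's inequality its squared norm is at most $8\Delta^2/\PP(\Omega_m)\le m^{m^2}$, with probability at least $1/2$ given $\Omega_m$. Lemma \ref{le:fourier} yields
\[
\E\big[|\W_2-G|;\Omega_m\big]\ge\tfrac14m^{-C_1m}\,\PP(\Omega_m),
\]
and Lemma \ref{le:trunc} concludes the proof.
\end{proof}

\subsection{The structure of the optimal plan}

Fix a large $k$. To approximate $\W_2(\mu^k,\nu^k)$ within $e^{-k}$ by rounding all weights and positions, one needs rank $e^{Ck^2}$. We will gain a factor $\log k$ in the exponent by rounding only as much as is needed to identify the support of the optimal plan.

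We permute the first $k-1$ atoms of each measure uniformly at random. The positions remain independent, uniform, and independent of the weights. By \eqref{eq:dens} and the identity
\[
\sum_\sigma\prod_{i<k}(a_{\sigma(i)}+\dots+a_{\sigma(k-1)})^{-1}=\prod_{i<k}a_i^{-1},
\]
the density of $(a_1,\dots,a_{k-1})$ is now at most
\begin{equation}\label{eq:sym}
\frac{\theta^{k-1}}{(k-1)!}\prod_{i\le k}a_i^{-1}.
\end{equation}

We identify the $2k$ atoms with the vertices of a complete bipartite graph. In the rest of this section $v$ denotes a vertex, with weight $w_v$ and position $z_v$. The edge $vv'$ has cost $|z_v-z_{v'}|^2$. For a cycle $\Gamma$, let $r_\Gamma$ be the alternating sum of the costs along it.

A spanning tree $T$ carries a unique flow $(\gamma_e)_{e\in T}$ with $\sum_{e\ni v}\gamma_e=w_v$. To describe it, let $o$ be the first atom of largest weight of $\mu^k$, and consider the component of $T\setminus\{e\}$ not containing $o$. Then
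\[
\gamma_e=s_e-t_e,
\]
where $s_e$ is the weight of this component on the side of its endpoint of $e$, and $t_e$ is its weight on the other side. One of $s_e,t_e$ depends only on $a$ and the other only on $b$, once $T$ and $o$ are fixed. We call $T$ \emph{feasible} if all $\gamma_e>0$.

The tree also determines potentials such that $\phi_v+\phi_{v'}$ equals the cost on its edges. We call $T$ \emph{admissible} if $\phi_v+\phi_{v'}$ is strictly less than the cost on all other edges. The difference is $\pm r_\Gamma$, where $\Gamma$ is the \emph{fundamental cycle} that the edge closes in $T$.

Feasibility depends only on the weights, and admissibility only on the positions. By duality, a tree with both properties is the support of the unique optimal plan, so there is at most one. Almost surely no $r_\Gamma$ and no flow on an edge of any tree vanishes. By linear programming such a tree then exists, and we call it the \emph{optimal tree}.

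The following count is classical, see \cite{BalRus84}. We include the proof because we also need the change of variables.

\begin{lemma}\label{le:count}
For each spanning tree, the map from $\{\gamma:\sum\gamma_e=1\}$ to $\{(a,b):\sum a_i=\sum b_i=1\}$ preserves volume, in the coordinates obtained by omitting one entry of each of $\gamma,a,b$. Any set of vertices meeting both sides has at most $4^k$ admissible spanning trees.
\end{lemma}

\begin{proof}
The map and its inverse are affine with integer coefficients, so the determinant is $\pm1$. Consider $k_1+k_2$ vertices. The pairs of probability vectors for which a given tree is feasible have volume $1/(k_1+k_2-2)!$, out of a total of $1/((k_1-1)!(k_2-1)!)$. These sets are disjoint for distinct admissible trees. Hence there are at most $\binom{k_1+k_2-2}{k_1-1}\le4^k$ of them.
\end{proof}

\begin{lemma}\label{le:weights}
With probability at least $1-Ce^{-k}$, the optimal tree has diameter at most $Ck/\log k$ and satisfies
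\begin{equation}\label{eq:flows}
\min_e\gamma_e\ge e^{-Ck},\qquad\sum_e\log\frac{s_e}{\gamma_e}\le\frac{Ck^2}{\log k}.
\end{equation}
\end{lemma}

\begin{proof}
Before the permutation we have $a_i\ge Z_ia_k$. Moreover $\PP(Z_i\le t)\le Ct$ and $\E a_k^{-\theta/2}=2^{k-1}$. So, for a suitable constant $A$, the event $\mathcal G:=\{\min_vw_v\ge e^{-Ak}\}$ has probability at least $1-Ce^{-k}$.

Fix a tree $T$ and root it at one of its edges $e_0$. For $e\ne e_0$, let $v(e)$ be the endpoint of $e$ farther from $e_0$. Let $h$ be the largest number of edges in a path descending from an endpoint of $e_0$. Let $\mathcal F\subset\mathcal G$ be the event that, in addition, $T$ is feasible and both endpoints of $e_0$ have weight at least $k^{-2}$. On $\mathcal F$ put
\[
\ell_e:=\log\frac{w_{v(e)}}{\gamma_e}\ge0,\qquad L:=\sum_{e\ne e_0}\ell_e.
\]
We claim that
\begin{equation}\label{eq:moment}
\E[e^{L/2};\mathcal F]\le C^kk^{-h}.
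\end{equation}

We use the variables $u_e:=\log(1/\gamma_e)\ge0$ for $e\ne e_0$. The map $e\mapsto v(e)$ is a bijection onto the vertices outside $e_0$. By \eqref{eq:sym} and Lemma \ref{le:count}, the left side of \eqref{eq:moment} is at most
\[
C^kk^{-2k}\int_{\mathcal F}e^{L/2}\prod_{e\ne e_0}\frac{\mathrm d\gamma_e}{w_{v(e)}}=C^kk^{-2k}\int_{\mathcal F}e^{-L/2}\prod_{e\ne e_0}\mathrm du_e.
\]
On $\mathcal F$ we have $\ell_e\ge(u_e-Ak)_+$. Let $u_1,\dots,u_h$ be the variables along a longest descending path $e_1,\dots,e_h$, and put $u_{h+1}:=Ak$. Since $w_{v(e_i)}\ge\gamma_{e_{i+1}}$ for $i<h$,
\[
\sum_{i\le h}\ell_{e_i}\ge\sum_{i\le h}(u_i-u_{i+1})_+\ge\frac12\sum_{i\le h}|u_i-u_{i+1}|-\frac{Ak}2.
\]
The variables of the path therefore contribute at most $e^{Ak/4}8^h$ to the integral. Each of the other $2k-2-h$ variables contributes at most $Ak+2$. This proves \eqref{eq:moment}.

Now root the optimal tree at an edge $e_0$ of largest flow among those at $o$, so that $\gamma_{e_0}\ge k^{-2}$. Condition on the positions and sum \eqref{eq:moment} over the at most $2k\cdot4^k$ rooted admissible trees. We obtain $\E[k^he^{L/2};\mathcal G]\le C^k$ for the optimal tree. By Markov's inequality, with probability at least $1-Ce^{-k}$ the event $\mathcal G$ holds and
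\[
h\le Ck/\log k,\qquad L\le Ck.
\]

On this event the diameter is at most $2h+1$, and $\gamma_e\ge e^{-Ak-L}$ for $e\ne e_0$. Let $L_e$ be the sum of $\ell_{e'}$ over $e$ and the edges below it. Following the path from $e$ down to a vertex $v$ gives $w_v\le\gamma_ee^{L_e}$, hence $s_e\le k\gamma_ee^{L_e}$. Since $\sum_{e\ne e_0}L_e\le hL$ and $s_{e_0}\le k^2\gamma_{e_0}$, we obtain \eqref{eq:flows}.
\end{proof}

Next we measure how accurately each position has to be known. A \emph{test} of $T$ is either a pair of distinct vertices or a fundamental cycle of $T$. For a test $\Gamma$ containing $v$, put
\[
\rho(v,\Gamma):=\begin{cases}1\wedge|z_v-z_{v'}|&\text{if }\Gamma=\{v,v'\},\\ 1\wedge\big(|r_\Gamma|/|\nabla_{z_v}r_\Gamma|\big)&\text{if $\Gamma$ is a cycle,}\end{cases}
\]
and let $\rho_v$ be the minimum of $\rho(v,\Gamma)$ over these tests. The function $r_\Gamma$ is affine in $z_v$, with
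\begin{equation}\label{eq:grad}
|\nabla_{z_v}r_\Gamma|=2|z_{v'}-z_{v''}|,
\end{equation}
where $v',v''$ are the neighbors of $v$ in $\Gamma$. Thus $\rho(v,\Gamma)$ is the distance, capped at one, from $z_v$ to a point or a hyperplane determined by the other vertices of $\Gamma$. In particular
\begin{equation}\label{eq:neg}
\int_Q\rho(v,\Gamma)^{-1/2}\de z_v\le C.
\end{equation}

\begin{lemma}\label{le:pos}
With probability at least $1-Ce^{-k}$, the optimal tree satisfies
\[
\sum_v\log\frac1{\rho_v}\le\frac{Ck^2}{\log k}.
\]
\end{lemma}

\begin{proof}
Let $J:=\lceil\log k\rceil$. Call a list $(v_j,\Gamma_j)_{j\le J'}$, with $J'\le J$, \emph{triangular} if $v_j\in\Gamma_j$ and $v_j\notin\Gamma_i$ for $i<j$. We claim that, with probability at least $1-e^{-k}$, every triangular list of tests of every admissible tree satisfies
\begin{equation}\label{eq:tri}
\sum_j\log\frac1{\rho(v_j,\Gamma_j)}\le Ck.
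\end{equation}

Fix $v_1,\dots,v_{J'}$ and condition on the positions of the remaining vertices. If $T$ is admissible, deleting the $v_j$ leaves a forest $F$. This forest is contained in an admissible spanning tree of the remaining vertices. To see this, restrict the potentials of $T$ and consider the graph of edges on which equality holds. While it is disconnected, shift the potentials of one component, oppositely on its two sides, until equality first holds on an edge leaving it. The final graph is connected, and it has no cycle because no $r_\Gamma$ vanishes.

By Lemma \ref{le:count}, $F$ therefore belongs to a family of at most $16^k$ forests that is determined by the conditioning. A fundamental cycle of $T$ has at most $2J+1$ edges outside $F$. These edges determine it, since $F$ contains no cycle. So the list $(\Gamma_j)_j$ belongs to a family of at most $16^kk^{CJ^2}\le C^k$ triangular lists, again determined by the conditioning.

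For each list in this family, integrate in $z_{v_{J'}},\dots,z_{v_1}$, in this order. By \eqref{eq:neg}, the conditional expectation of $\prod_j\rho(v_j,\Gamma_j)^{-1/2}$ is at most $C^J$. Markov's inequality and a union bound, over the lists and over the choices of the $v_j$, prove the claim.

For the optimal tree we build a triangular list greedily. Let $v_j$ minimize $\rho_v$ outside $\Gamma_1\cup\dots\cup\Gamma_{j-1}$, and let $\Gamma_j$ attain $\rho_{v_j}$. Stop after $J$ steps, or when no vertex is left. A vertex $v$ first covered by $\Gamma_j$ has $\rho_v\ge\rho_{v_j}$. On the event of Lemma \ref{le:weights} each test has at most $Ck/\log k$ vertices, so by \eqref{eq:tri} the covered vertices contribute at most $Ck^2/\log k$. An uncovered vertex has $\rho_v\ge\rho_{v_j}$ for all $j\le J$, and so contributes at most $Ck/J$.
\end{proof}

\subsection{The order of approximation}

\begin{theorem}\label{teo:df}
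Let $d\ge2$, $\theta>0$, and let $\pp$ be the Dirichlet--Ferguson measure on $(\prob(Q),\W_2)$ with parameter $\theta$ and uniform base. There are $c,C>0$, depending on $d$ and $\theta$, such that for all large $n$
\[
\exp\big(-C\sqrt{\log n\,\log\log n}\,\big)\le\Err_n^\star\le\Err_n\le\exp\big(-c\sqrt{\log n\,\log\log n}\,\big).
\]
The outer bounds also hold for $\Risk_N$, with $N$ in place of $n$.
\end{theorem}

\begin{proof}
The least $m$ with $m^{m^2}\ge n$ satisfies $m\log m\le C\sqrt{\log n\log\log n}$. So the lower bound is Proposition \ref{prop:dflow}. The statement about $\Risk_N$ follows from the first one by Proposition \ref{prop:risk}. For the upper bound we cover most pairs $(\mu^k,\nu^k)$ by few disjoint product sets, on each of which the optimal tree is constant. Fix a tree $T$.

\emph{Step 1: weights.} Partition $\{(s,t):s>t\ge0\}$ into the maximal half-open dyadic squares on which $s-t$ is at least the side length. By maximality, $s-t$ is at most six times the side length on each of them. A \emph{cell} of $T$ is a set of pairs $(a,b)$ obtained by prescribing $o$ and, for every $e\in T$, the square containing $(s_e,t_e)$. The cells are disjoint product sets. On each cell $T$ is feasible, and every $\gamma_e$ varies by a factor of at most $6$.

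We keep the cells containing a point that satisfies \eqref{eq:flows}. Their squares have sides $2^{-j_e}$ and lower left corners $2^{-j_e}(p_e,q_e)$, with integers satisfying
\[
0\le j_e\le Ck,\qquad0\le q_e<p_e,\qquad\prod_ep_e\le\prod_e\frac{6s_e}{\gamma_e}\le B:=e^{Ck^2/\log k}.
\]
There are at most $B^2(\sum_{p\ge1}p^{-2})^{2k}$ choices of $(p_e)_e$, and then at most $B$ choices of $(q_e)_e$. So we keep at most $e^{Ck^2/\log k}$ cells.

\emph{Step 2: positions.} A \emph{box} is a product $\prod_vQ_v$ of dyadic subcubes of $Q$, of diameters $\delta_v$. Starting from $Q^{2k}$, we subdivide each box by the first applicable rule below, breaking ties in a fixed way. To split $Q_v$ means to replace it by its $2^d$ children.
\begin{enumerate}
\item[(a)] If there are $v\ne v'$ with $\delta_v\ge\delta_{v'}$ and $\operatorname{dist}(Q_v,Q_{v'})<2\delta_v$, split $Q_v$.
\item[(b)] If $r_\Gamma$ vanishes somewhere on the closed box for a fundamental cycle $\Gamma$ of $T$, split $Q_v$ for a vertex $v\in\Gamma$ maximizing $\delta_v\max|\nabla_{z_v}r_\Gamma|$, the inner maximum being over the closed box.
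\end{enumerate}
If (a) does not apply, every distance $|z_v-z_{v'}|$ varies by a factor of at most $2$ on the box. If neither rule applies, we call the box \emph{terminal}; then $T$ is admissible either everywhere or nowhere on it.

Whenever $Q_v$ is split, we have $\rho_v\le4k\delta_v$ throughout the box. In case (a) this holds because $|z_v-z_{v'}|\le4\delta_v$. In case (b), the mean value theorem and \eqref{eq:grad} give
\[
|r_\Gamma|\le2k\delta_v\max|\nabla_{z_v}r_\Gamma|\le4k\delta_v|\nabla_{z_v}r_\Gamma|.
\]
So a configuration reaches a terminal box after at most $\sum_v\log_2(Ck/\rho_v)$ splits. Under the bound of Lemma \ref{le:pos} this number is at most $t:=Ck^2/\log k$. We keep the terminal boxes that are reached within $t$ splits and on which $T$ is admissible. There are at most $2^{dt}$ of them.

\emph{Step 3: the approximation.} Consider all products of a kept cell and a kept box of the same tree. As there are at most $k^{2k}$ trees, we get at most $e^{Ck^2/\log k}$ sets. Each is the product of a set of $(a,X)$ and a set of $(b,Y)$. They are disjoint up to null sets, because the optimal tree is unique. By Lemmas \ref{le:weights} and \ref{le:pos}, their union has probability at least $1-Ce^{-k}$. On each of them
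\[
\W_2^2(\mu^k,\nu^k)=\sum_{e=vv'\in T}(s_e-t_e)|z_v-z_{v'}|^2.
\]
This kernel has rank at most $Ck$ and takes values in $[\sigma/24,\sigma]$ for some $0<\sigma\le\Delta^2$. Compose it with the Taylor polynomial of degree $\lceil Ck\rceil$ of the square root at $\sigma$. The result has rank at most $(Ck)^{Ck}$ and is within $e^{-k}$ of $\W_2(\mu^k,\nu^k)$ on the set.

Multiplying by the indicator functions and summing, we obtain a kernel of rank at most $e^{Ck^2/\log k}$ with mean squared error at most $Ce^{-k}$. By \eqref{eq:tail}, $\E\W_2^2(\mu,\mu^k)\le\Delta^2(\theta/(1+\theta))^k$. Hence $\Err_n\le Ce^{-ck}$ whenever $\log n\ge Ck^2/\log k$. Take $k=\lfloor c\sqrt{\log n\log\log n}\rfloor$.
\end{proof}

\section{Arbitrary data distributions}

Under the Dirichlet--Ferguson measure long cycles are rare. We now construct a distribution under which they are frequent. Let $k$ be a large even integer. Let $\xi=(\xi^i)_{i\le k}$ and $\zeta=(\zeta^i)_{i\le k}$ be independent and uniform on $\{(\pm1,0),(0,\pm1)\}^k$ and on $(\{\pm1\}^2)^k$. The products $\epsilon_i:=\langle\xi^i,\zeta^i\rangle$ are independent uniform signs. Put
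\[
S:=\sum_i\epsilon_i,\qquad\Psi:=\prod_i\epsilon_i.
\]
Testing against $\Psi$ is an instance of the pattern matrix method \cite{She11}.

\begin{lemma}\label{le:parity}
We have $\E\Psi=0$, $\|\Psi\|_{\rm op}=2^{-k/2}$ and $|\E[\Psi S_+]|\ge ck^{-1/2}$.
\end{lemma}

\begin{proof}
The first claim is clear. The two coordinates of $\xi^i$ are orthogonal with norm $2^{-1/2}$, and those of $\zeta^i$ are orthonormal. So $\epsilon_i$ has operator norm $2^{-1/2}$, and $\Psi$ is its $k$-th tensor power.

Let $S':=S-\epsilon_1-\epsilon_2$, an even integer. The average of $\epsilon_1\epsilon_2S_+$ over $\epsilon_1,\epsilon_2$ equals $1/2$ if $S'=0$, and vanishes otherwise. On $\{S'=0\}$ the product of the remaining signs is constant. Hence $|\E[\Psi S_+]|=\frac12\PP(S'=0)\ge ck^{-1/2}$.
\end{proof}

\begin{lemma}\label{le:code}
Let $\sfd=\W_2$ with $d\ge2$, or $\sfd=\HK$ with $d\ge1$. There are measures $\mu_\xi,\nu_\zeta\in\SS$ such that, uniformly in $\xi,\zeta$,
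\begin{equation}\label{eq:code}
\sfd(\mu_\xi,\nu_\zeta)^2=\sigma^2\big(1-\kappa S_++O(\kappa/k)\big).
\end{equation}
Here $\sigma\asymp k^{-1}$, $\kappa\asymp k^{-2}$ for $\W_2$, and $\sigma\asymp k^{-5}$, $\kappa\asymp k^{-3}$ for $\HK$.
\end{lemma}

\begin{proof}
Let $m:=8k+1$. Define $(\bar\xi_j)$, with $j$ modulo $m$, by listing the $4k$ coordinates of $(\xi,-\xi)$ at the places $2,4,\dots,8k$ and putting zero elsewhere. Define $(\bar\zeta_j)$ in the same way. Both vectors have sum zero, and
\[
\sum_j(\bar\xi_j^2+\bar\zeta_j^2)=6k,\qquad\sum_j\bar\xi_j\bar\zeta_j=2S,\qquad\sum_j\bar\xi_j\bar\zeta_{j-1}=0.
\]

\emph{The Wasserstein case.} Let $\eta:=\frac12m^{-3/2}$. Let $\mu_\xi$ and $\nu_\zeta$ be uniform on the points $(1+\eta\bar\xi_j)x_j^0$ and $(1+\eta\bar\zeta_j)y_j^0$. The costs are
\[
c_{ij}=\eta^2(\bar\xi_i-\bar\zeta_j)^2+(1+\eta\bar\xi_i)(1+\eta\bar\zeta_j)|x_i^0-y_j^0|^2.
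\]
Since $4\eta^2\le\bar c/(4m)$ and $\eta=o(1/m)$, Lemma \ref{le:cycle} applies with $\alpha_j=\beta_j=1/(2m)$. It gives
\[
m\W_2^2(\mu_\xi,\nu_\zeta)=\Big(\sum_jc_{jj}\Big)\wedge\Big(\sum_jc_{j,j-1}\Big)=m\bar c+6k\eta^2-(4-2\bar c)\eta^2S_+.
\]

\emph{The Hellinger--Kantorovich case.} We work on a coordinate axis, and close the cycle by two heavy atoms at which mass is cheaply created or destroyed. Let $h:=k^{-2}$, $s:=k^{-7}$ and $\eta:=h/(10m)$. Put $x_j:=(2j-1)h+\eta\bar\xi_j$ for $1\le j\le m$ and $y_j:=2jh+\eta\bar\zeta_j$ for $0\le j\le m$, and define
\[
\mu_\xi:=\tfrac13(\delta_{y_0}+\delta_{y_m})+s\sum_{j=1}^m\delta_{x_j},\qquad\nu_\zeta:=\tfrac13(\delta_{y_0}+\delta_{y_m})+s\sum_{j=1}^{m-1}\delta_{y_j}.
\]
Set $c_{ij}:=(x_i-y_j)^2$ for $0<j<m$, and $c_{i0}:=\operatorname{dist}(x_i,\{y_0,y_m\})^2$. Lemma \ref{le:cycle} applies with $\bar c=h^2$ and $\alpha_j=\beta_j=1/2$. One of the two matchings on adjacent pairs is optimal, and its cost is
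\[
P_*=\sum_i\phi_i+\sum_j\psi_j=mh^2+6k\eta^2-4\eta^2S_+.
\]

In \eqref{eq:let}, take the plan that leaves the heavy atoms in place and moves mass $s$ along each pair of this matching. Its first marginal is $\mu_\xi$, and its second exceeds $\nu_\zeta$ by $s$ at one heavy atom. As $-\log\cos^2t=t^2+O(t^4)$, we get
\[
\HK^2(\mu_\xi,\nu_\zeta)\le sP_*+C(smh^4+s^2).
\]

Conversely, put $\phi(x_i):=\phi_i$ and $\psi(y_j):=\psi_j$, and let $\phi,\psi$ vanish at $y_0$ and $y_m$. Since $\psi_0=0$ and $\psi_j\le h^2$, we have $\phi(x)+\psi(y)\le|x-y|^2\le-\log\cos^2|x-y|$ on the supports. Insert this in \eqref{eq:let} and use $\varrho\log\varrho-\varrho+1+t\varrho\ge1-e^{-t}$. This gives
\[
\HK^2(\mu_\xi,\nu_\zeta)\ge\int(1-e^{-\phi})\de\mu_\xi+\int(1-e^{-\psi})\de\nu_\zeta\ge sP_*-Csmh^4.
\]
With $\sigma^2:=s(mh^2+6k\eta^2)\asymp k^{-10}$ and $\kappa:=4s\eta^2/\sigma^2\asymp k^{-3}$, both error terms are $O(k^{-14})=O(\sigma^2\kappa/k)$.
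\end{proof}

\begin{theorem}\label{teo:log}
Let $\chi:=8$ if $\sfd=\W_2$ and $d\ge2$, and $\chi:=18$ if $\sfd=\HK$ and $d\ge1$. There is a probability $\pp$ with full support in $\SS$ such that, for all large $n$ and $N$,
\[
(\log n)^{-\chi}\le\Err_n^\star\le\Err_n\le C\Big(\frac{\log\log n}{\log n}\Big)^{2/d},\qquad\Risk_N\ge\tfrac12(\log N)^{-\chi}.
\]
\end{theorem}

\begin{proof}
By Propositions \ref{prop:risk} and \ref{prop:net}, only the first inequality needs a proof. Let $\pp_l$ and $\qq_l$ be the laws of $\mu_\xi$ and $\nu_\zeta$ for $k=2^l$. Choose any fully supported probability $\pp$ such that $\pp\ge l^{-2}(\pp_l+\qq_l)$ for all large $l$.

Taking the square root in \eqref{eq:code}, we find
\[
\sfd(\mu_\xi,\nu_\zeta)=\sigma\Big(1-\frac\kappa2S_++O\big(\kappa/k+\kappa^2S^2\big)\Big).
\]
In particular $\sfd(\mu_\xi,\nu_\zeta)\le\Delta/4$ for large $k$. Since $\kappa^2\E S^2=\kappa^2k\le C\kappa/k$, Lemma \ref{le:parity} gives
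\[
|\E[\Psi\sfd]|\ge c\sigma\kappa k^{-1/2}\ge ck^{-(\chi-1)/2}.
\]

Given a large $n$, choose $k=2^l$ between $2\log_2n$ and $4\log_2n$. Let $G$ be as in Definition \ref{def:err}. Its norm in $L^2(\pp_l\otimes\qq_l)$ is at most $2\Delta l^2$. By \eqref{eq:trace} and Lemma \ref{le:parity}, $|\E[\Psi G]|\le2\Delta l^22^{-k/4}$. As $|\Psi|=1$, it follows that
\[
\int_{\{\sfd\le\Delta/4\}}|\sfd-G|\de(\pp\otimes\pp)\ge l^{-4}\big|\E[\Psi(\sfd-G)]\big|\ge c\,l^{-4}k^{-(\chi-1)/2}.
\]
By Lemma \ref{le:trunc}, $\Err_n^\star\ge c\,l^{-8}k^{-(\chi-1)}$, which exceeds $(\log n)^{-\chi}$ for large $n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AndNaoNei18}
A.~Andoni, A.~Naor, and O.~Neiman.
\newblock Snowflake universality of Wasserstein spaces.
\newblock {\em Ann. Sci. \'Ec. Norm. Sup\'er. (4)}, 51(3):657--700, 2018.

\bibitem{BalRus84}
M.~L. Balinski and A.~Russakoff.
\newblock Faces of dual transportation polyhedra.
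\newblock {\em Math. Programming Stud.}, 22:1--8, 1984.

\bibitem{Bar93}
A.~R. Barron.
\newblock Universal approximation bounds for superpositions of a sigmoidal function.
\newblock {\em IEEE Trans. Inform. Theory}, 39(3):930--945, 1993.

\bibitem{CohDavLev13}
A.~Cohen, M.~A. Davenport, and D.~Leviatan.
\newblock On the stability and accuracy of least squares approximations.
\newblock {\em Found. Comput. Math.}, 13(5):819--834, 2013. Correction: 19(1):239, 2019.

\bibitem{Dsc22}
L.~Dello~Schiavo.
\newblock The Dirichlet--Ferguson diffusion on the space of probability measures over a closed Riemannian manifold.
\newblock {\em Ann. Probab.}, 50(2):591--648, 2022.

\bibitem{ForHeiSod25}
M.~Fornasier, P.~Heid, and G.~E. Sodini.
\newblock Approximation theory, computing, and deep learning on the Wasserstein space.
\newblock {\em Math. Models Methods Appl. Sci.}, 35(4):825--903, 2025.

\bibitem{ForSod26}
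M.~Fornasier and G.~E. Sodini.
\newblock Approximation in metric Sobolev spaces: a general framework.
\newblock 2026. arXiv 2606.23282.

\bibitem{Gro96}
H.~Groemer.
\newblock {\em Geometric applications of Fourier series and spherical harmonics}.
\newblock Cambridge University Press, Cambridge, 1996.

\bibitem{KovLanMha24}
N.~B. Kovachki, S.~Lanthaler, and H.~Mhaskar.
\newblock Data complexity estimates for operator learning.
\newblock 2024. arXiv 2405.15992.

\bibitem{LieMieSav18}
M.~Liero, A.~Mielke, and G.~Savar\'e.
\newblock Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures.
\newblock {\em Invent. Math.}, 211(3):969--1117, 2018.

\bibitem{RanTas25}
M.~Rana, A.~Tasissa, H.~Cai, Y.~Gavriyelov, and K.~Hamm.
\newblock Recovering Wasserstein distance matrices from few measurements.
\newblock 2025. arXiv 2509.19250.

\bibitem{Sch37}
I.~J. Schoenberg.
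\newblock On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space.
\newblock {\em Ann. of Math. (2)}, 38(4):787--793, 1937.

\bibitem{Set94}
J.~Sethuraman.
\newblock A constructive definition of Dirichlet priors.
\newblock {\em Statist. Sinica}, 4(2):639--650, 1994.

\bibitem{She11}
A.~A. Sherstov.
\newblock The pattern matrix method.
\newblock {\em SIAM J. Comput.}, 40(6):1969--2000, 2011.

\end{thebibliography}
\end{document}
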